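# Variational inference for overparameterized Bayesian neural networks: a short proof by Jensen's inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the mean-field approximation theorems of Huix, Majewski, Durmus, Moulines and Korba for two-layer Bayesian Neural Networks (BNN). With $N$ neurons and $p$ observations, these theorems place the tempered Evidence Lower Bound (ELBO) within $O(p/N)$ of a functional on probability measures, both pointwise and at the optimum. We show that the two statements are special cases of one Jensen inequality for a network with independent neurons. The proof uses no optimality condition and gives explicit constants that are attained. We also give a short proof that the untempered variational posterior collapses to the prior, with rate $1/N$ and without Gaussian assumptions.

## 1 Introduction

Variational Inference (VI) fits a distribution over the weights of a BNN by maximizing the ELBO. This objective combines an expected loss with a Kullback–Leibler (KL) penalty, and their relative size changes with the width. Huix et al. (2022) identified the penalty weight, of order $p/N$, that keeps the two terms balanced. Their main result has two parts. The ELBO is uniformly within $O(p/N)$ of a functional of the empirical measure of the variational parameters (their Theorem 3), and the two suprema are also within $O(p/N)$ (their Theorem 4).

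Their proof removes two sources of randomness in succession. A Taylor expansion and a variance computation handle the noise in the weights. The variational parameters are then sampled from an optimal measure, and a second expansion and variance computation handle the sampling error. The two errors are combined in absolute value, which implicitly requires a first-order optimality condition on the space of measures.

We sample the parameters and the weights together. The neurons remain independent, and the averaged ELBO and its limit have exactly the same penalty. They differ only in whether an expectation stands outside or inside the loss. One bound on this difference proves both theorems, so the whole second estimate disappears. For the pointwise theorem alone our argument is about as long as the original. The gain is that the same few lines also prove the theorem on suprema. Under the concrete assumptions of Huix et al., they further remove the need for a continuity lemma and a weak compactness argument.

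The ingredients are classical. Approximating a mixture by sampling from it is Maurey's method (Pisier, 1981), used for neural networks by Barron (1993) and Mei et al. (2018, Proposition 1); see also Nitanda (2024). Bounding a Jensen gap by a variance goes back to Hölder's defect formula; see Steele (2004, Chapter 6) and Liao and Berg (2017). The closest statement to our Lemma 2 is Proposition 2.6 of Bonnans et al. (2022), a one-sided estimate of the same form for finitely supported randomizations of a deterministic objective. Inserting that argument into the proof of Huix et al. would avoid the optimality condition, but would still leave two successive approximations. Our simplification is to make the estimate once, at the level of the weights.

Section 2 sets out the model and states the collapse result. Section 3 proves the main theorems, and Section 4 checks their constants on an example. Appendix A proves the collapse result, independently of Section 3.

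**Notations.** We write $\mathcal P(\Xi)$ for the probability measures on $\Xi$ and $\delta_\theta$ for the Dirac mass at $\theta$. For a random vector $U$, we set $\operatorname{Var}U=\mathbb E\|U-\mathbb EU\|^2$, with value $+\infty$ if $U$ is not square integrable. Objectives may equal $-\infty$, so $|A-B|\le c$ means $B-c\le A\le B+c$. All maps and families of distributions are assumed measurable.

## 2 The variational objective for BNN

Let $(x_i,y_i)_{i=1}^p$ be points of $\mathsf X\times\mathsf Y\subset\mathbb R^{d_{\mathsf X}}\times\mathbb R^{d_{\mathsf Y}}$. A neuron with weights $w=(b,a)\in\mathbb R^d$, where $d=d_{\mathsf X}+d_{\mathsf Y}$, has output $s(w,x)=a\,h(b,x)$ for a real-valued activation $h$. Given a loss $\ell:\mathsf Y\times\mathbb R^{d_{\mathsf Y}}\to\mathbb R_+$ and weights $\bar w=(w_1,\dots,w_N)$, the prediction and total loss are

$$
f_{\bar w}(x)=\frac1N\sum_{j=1}^N s(w_j,x),\qquad
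\Lambda(\bar w)=\sum_{i=1}^p\ell\big(y_i,f_{\bar w}(x_i)\big).
$$

The prior is $P_0=(P_0^1)^{\otimes N}$. Each neuron receives a distribution from a family $\{q^1_\theta:\theta\in\Xi\}$, and $\boldsymbol\theta\in\Xi^N$ defines $q_{\boldsymbol\theta}=\bigotimes_j q^1_{\theta_j}$. Huix et al. represent $q^1_\theta$ as the image of a reference law under a diffeomorphism; we do not need this representation. For a cooling parameter $\eta_N>0$, the objective is

$$
\mathrm{ELBO}^N_\eta(\boldsymbol\theta)
=-\mathbb E_{q_{\boldsymbol\theta}}\Lambda-\eta_N\sum_{j=1}^N\mathrm{KL}(q^1_{\theta_j}|P_0^1). \tag{1}
$$

When $\eta_N=1$, any distribution that scores as well as the prior is close to it.

**Proposition 1.** *Fix the data and $P_0^1$. Assume that, for each $i$, the function $\ell(y_i,\cdot)$ has a Lipschitz gradient and $s(\cdot,x_i)$ is square integrable under $P_0^1$. Then there is a constant $C$, independent of $N$, such that every probability measure $q$ on $(\mathbb R^d)^N$ with*

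$$
\mathrm{KL}(q|P_0)+\mathbb E_q\Lambda\le\mathbb E_{P_0}\Lambda \tag{2}
$$

*satisfies $\mathrm{KL}(q|P_0)\le C/N$.*

The proof is in Appendix A. This contains Proposition 1 of Huix et al., which gives convergence without a rate for the maximizer over a diagonal Gaussian family containing the prior. Such a maximizer satisfies (2). Their two losses, square loss and softmax cross-entropy, have bounded Hessians. Their Lipschitz activations give $\|s(w,x_i)\|\le c(1+\|w\|^2)$, which is square integrable under any Gaussian law.

The comparison (2) comes from Coker et al. (2021, 2022). Those works and Huix et al. use the explicit Gaussian KL to estimate predictive moments under $q$. Our proof needs moments only under the prior. It relies on the normalization $1/N$ of the network. For the normalization $1/\sqrt N$, see Coker et al. (2022) and Zhang and Randrianarisoa (2026).

## 3 Approximating the ELBO with product priors

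Write $\tilde\phi(\theta,x)=\int s(w,x)\,q^1_\theta(\mathrm dw)$ for the mean output of a neuron. The limiting functional is

$$
\tilde{\mathrm F}^N_\eta(\nu)
=-\sum_{i=1}^p\ell\Big(y_i,\int\tilde\phi(\theta,x_i)\,\nu(\mathrm d\theta)\Big)
-\eta_NN\int\mathrm{KL}(q^1_\theta|P_0^1)\,\nu(\mathrm d\theta). \tag{3}
$$

It is defined for those $\nu\in\mathcal P(\Xi)$ under which each $\tilde\phi(\cdot,x_i)$ is integrable, and suprema over $\nu$ refer to this set. We use the assumption of Huix et al.

**A1.**

(i) For every $y\in\mathsf Y$, the function $\ell(y,\cdot)$ is differentiable with $L$-Lipschitz gradient.

(ii) There is $C_\phi<\infty$ such that $\operatorname{Var}_{w\sim q^1_\theta}s(w,x)\le C_\phi$ for all $\theta\in\Xi$ and $x\in\mathsf X$.

The loss need not be convex. In this section, the domain of $\ell(y,\cdot)$ may also be any convex set containing the values of $s$.

For $\nu\in\mathcal P(\Xi)$, draw $\theta\sim\nu$ and then $w\sim q^1_\theta$, and set

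$$
V(\nu)=\max_{1\le i\le p}\operatorname{Var}s(w,x_i).
$$

The following lemma is the only estimate we need.

**Lemma 2.** *Assume A1(i). Let $\theta_1,\dots,\theta_N$ be independent, with laws $\nu_1,\dots,\nu_N$ satisfying $V(\nu_j)\le v<\infty$. Then, with $\bar\nu=N^{-1}\sum_j\nu_j$,*

$$
\big|\mathbb E\,\mathrm{ELBO}^N_\eta(\boldsymbol\theta)-\tilde{\mathrm F}^N_\eta(\bar\nu)\big|\le\frac{Lvp}{2N}.
$$

*Proof.* Given $\boldsymbol\theta$, draw $\bar w\sim q_{\boldsymbol\theta}$, and put $U_i=f_{\bar w}(x_i)$. The pairs $(\theta_j,w_j)$ are independent, so $\operatorname{Var}U_i\le v/N$. With $\kappa=\eta_N\sum_j\mathbb E\,\mathrm{KL}(q^1_{\theta_j}|P_0^1)$, definitions (1) and (3) give

$$
\mathbb E\,\mathrm{ELBO}^N_\eta(\boldsymbol\theta)=-\sum_i\mathbb E\,\ell(y_i,U_i)-\kappa,
\qquad
\tilde{\mathrm F}^N_\eta(\bar\nu)=-\sum_i\ell(y_i,\mathbb EU_i)-\kappa.
$$

By A1(i), the two functions $u\mapsto\frac L2\|u\|^2\pm\ell(y_i,u)$ have monotone gradients, so they are convex. They grow at most quadratically, and Jensen's inequality for them reads

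$$
\big|\mathbb E\,\ell(y_i,U_i)-\ell(y_i,\mathbb EU_i)\big|\le\tfrac L2\operatorname{Var}U_i.
$$

Sum over $i$. ∎

The two theorems, numbered as in Huix et al., correspond to two choices of the laws $\nu_j$. Both hold for all $N,p\ge1$, all data and all $\eta_N>0$.

**Theorem 3.** *Assume A1. For every $\boldsymbol\theta\in\Xi^N$, with $\nu_N^{\boldsymbol\theta}=N^{-1}\sum_j\delta_{\theta_j}$,*

$$
\big|\mathrm{ELBO}^N_\eta(\boldsymbol\theta)-\tilde{\mathrm F}^N_\eta(\nu_N^{\boldsymbol\theta})\big|\le\frac{LC_\phi\,p}{2N}.
$$

*Proof.* Take $\nu_j=\delta_{\theta_j}$ and $v=C_\phi$ in Lemma 2. ∎

**Theorem 4.** *Assume A1. Suppose that $\tilde{\mathrm F}^N_\eta$ has a maximizer $\nu_\star$ with $\operatorname{Var}_{\theta\sim\nu_\star}\tilde\phi(\theta,x)\le C_\phi^{\nu_\star}<\infty$ for all $x\in\mathsf X$. Then*

$$
-\frac{LC_\phi\,p}{2N}
\le\sup_\nu\tilde{\mathrm F}^N_\eta(\nu)-\sup_{\boldsymbol\theta\in\Xi^N}\mathrm{ELBO}^N_\eta(\boldsymbol\theta)
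\le\frac{L(C_\phi+C_\phi^{\nu_\star})\,p}{2N}.
$$

*Proof.* Taking suprema in Theorem 3 gives the left inequality. For the right one, the law of total variance gives $V(\nu_\star)\le C_\phi+C_\phi^{\nu_\star}$. Take all $\nu_j=\nu_\star$ in Lemma 2, and use that a supremum is at least an average. ∎

This completes the proof of the main result. For $\eta_N=\tau p/N$, the functional $p^{-1}\tilde{\mathrm F}^N_\eta$ is independent of $N$, and the theorems compare it with $p^{-1}\mathrm{ELBO}^N_\eta$ up to $O(1/N)$.

To apply Theorem 4 to location–scale families, Huix et al. establish the existence of $\nu_\star$ by continuity and weak compactness. Since Lemma 2 applies to measures that are not optimal, we can omit this step. The following weakening of their assumption A2 suffices.

**A2.**

(i) The set $\Xi\subset\mathbb R^d\times(0,\infty)^d$ is bounded.

(ii) For $\theta=(\mu,\sigma)$, the law $q^1_\theta$ is that of $\mu+\sigma\odot z$. Here $\odot$ is the coordinatewise product, and $z$ has a fixed law with $\mathbb E\|z\|^4<\infty$.

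(iii) There is a constant $c$ such that $|h(b,x)|\le c(1+\|b\|)$ for all $b$ and $x$.

**Proposition 5.** *Assume A1(i) and A2. Then $M=\sup_{\theta,x}\mathbb E_{q^1_\theta}\|s(w,x)\|^2$ is finite. Whether or not a maximizer exists,*

$$
\Big|\sup_\nu\tilde{\mathrm F}^N_\eta(\nu)-\sup_{\boldsymbol\theta}\mathrm{ELBO}^N_\eta(\boldsymbol\theta)\Big|\le\frac{LMp}{2N}.
$$

*Proof.* If $R$ bounds the norm on $\Xi$, then $\|w\|\le R(1+\|z\|)$. Also $\|s(w,x)\|\le c\|w\|(1+\|w\|)$, so $M<\infty$. It follows that $V(\nu)\le M$ for every $\nu$. Lemma 2 with all $\nu_j=\nu$ gives

$$
\tilde{\mathrm F}^N_\eta(\nu)\le\sup_{\boldsymbol\theta}\mathrm{ELBO}^N_\eta(\boldsymbol\theta)+\frac{LMp}{2N}.
$$

Take the supremum over $\nu$. Theorem 3 with $C_\phi=M$ gives the other direction. ∎

## 4 An exact example

Take $d_{\mathsf X}=d_{\mathsf Y}=1$, $h\equiv1$, $y_i=0$ and $\ell(y,u)=(y-u)^2$. Let $\Xi=\{-1,1\}$, $P_0^1=\mathcal N(0,I_2)$ and $q^1_\theta=\mathcal N((0,\theta),I_2)$. Then $L=2$ and $C_\phi=1$. With $S=N^{-1}\sum_j\theta_j$ and $m_\nu=\int\theta\,\nu(\mathrm d\theta)$,

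$$
\mathrm{ELBO}^N_\eta(\boldsymbol\theta)=-p\Big(S^2+\frac1N\Big)-\frac{\eta_NN}2,
\qquad
\tilde{\mathrm F}^N_\eta(\nu)=-p\,m_\nu^2-\frac{\eta_NN}2.
$$

**Sharpness.** Theorem 3 is an equality here. The maximizer $\nu_\star$ is uniform, and $C_\phi^{\nu_\star}=1$. The gap in Theorem 4 is $p/N$ for even $N$ and $p/N+p/N^2$ for odd $N$. Thus the order $p/N$ is optimal, and the upper bound is attained at $N=1$.

**The absolute value.** Draw the $\theta_j$ independently from a law $\nu$ with $0<|m_\nu|<1$. Then $\mathbb E(S^2-m_\nu^2)=(1-m_\nu^2)/N$, whereas $\mathbb E|S^2-m_\nu^2|$ is at least of order $N^{-1/2}$ by the central limit theorem. Hence the bound $\mathbb E|\tilde{\mathrm F}^N_\eta(\nu_N^{\boldsymbol\theta})-\tilde{\mathrm F}^N_\eta(\nu)|=O(p/N)$, which the original proof uses at $\nu_\star$, fails for general $\nu$. That step needs optimality to cancel the linear term. Lemma 2 avoids this by averaging before taking the absolute value.

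## 5 Conclusion

Once the variational parameters are randomized, the difference between the averaged ELBO and its mean-field limit is a Jensen gap for an average of independent neurons. Deterministic parameters give the pointwise theorem, and identically distributed parameters give the theorem on optimal values. These results concern the objective itself. Its training dynamics are studied by Descours et al. (2023).

## Appendix A. Proof of Proposition 1

We combine (2) with the evidence lower bound for the data counted twice. This is the Donsker–Varadhan change of measure at a second temperature, a familiar device in PAC-Bayesian analysis (Catoni, 2007).

Write $\mathbb E_0$ for expectation under $P_0$, and let $K=\mathrm{KL}(q|P_0)$. The loss grows at most quadratically, so $\mathbb E_0\Lambda<\infty$. By (2), both $K$ and $\mathbb E_q\Lambda$ are finite. With $r=\mathrm dq/\mathrm dP_0$, Jensen's inequality gives

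$$
-K-2\mathbb E_q\Lambda=\mathbb E_q\log\frac{e^{-2\Lambda}}r\le\log\mathbb E_0e^{-2\Lambda}.
$$

Adding twice (2) yields a bound that involves only the prior:

$$
K\le2\mathbb E_0\Lambda+\log\mathbb E_0e^{-2\Lambda}. \tag{4}
$$

Let $U=(f_{\bar w}(x_i))_{i=1}^p$ and $g(u)=\sum_i\ell(y_i,u_i)$, so that $\Lambda=g(U)$. The mean $m=\mathbb E_0U$ does not depend on $N$. Put $\Delta=g-g(m)$. The right side of (4) is unchanged when a constant is subtracted from $\Lambda$, so $\log t\le t-1$ gives

$$
K\le\mathbb E_0\psi(U),\qquad\psi=e^{-2\Delta}-1+2\Delta.
$$

Set $\rho=\|u-m\|$. Since $\nabla g$ is Lipschitz, $|\Delta(u)|\le c(\rho+\rho^2)$ for some $c$ independent of $N$.

- If $\rho\le1$, then $\psi(u)=O(\rho^2)$, because $e^{-t}-1+t=O(t^2)$ on bounded intervals.
- If $\rho\ge1$, then $g\ge0$ gives $\psi(u)\le(e^{2g(m)}+4c)\rho^2$.

Thus $\psi(u)\le C'\|u-m\|^2$ for all $u$, with $C'$ independent of $N$. The neurons are independent under $P_0$, so

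$$
K\le C'\,\mathbb E_0\|U-m\|^2=\frac{C'}N\sum_{i=1}^p\operatorname{Var}_{w\sim P_0^1}s(w,x_i).\qquad∎
$$
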